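# From Maynard Smith to Taylor and Jonker: Which Selection and Adaptive Dynamics Find an Interior ESS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior ESS of a matrix game attracts all interior orbits of the replicator dynamics. We prove two converses, both for a single population. The first concerns selection dynamics whose growth rates are strictly increasing and locally Lipschitz in own payoff, otherwise depend only (and continuously) on the distribution of payoffs, and are analytic in the frequencies. Among these, only the replicator dynamics, up to a change of velocity, has this property in games of all sizes. The second concerns the adaptive dynamics of a smooth Riemannian metric, for any fixed number $n\ge3$ of strategies. Here an interior ESS always excludes interior cycles if and only if the metric is conformal to a Hessian or to a Killing tensor.

## 1 Introduction

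Maynard Smith and Price (1973) defined an evolutionarily stable strategy without specifying how a population moves. Taylor and Jonker (1978) supplied the replicator dynamics, and Hofbauer, Schuster and Sigmund (1979) showed that an interior ESS attracts all its interior orbits. Many other models of selection and imitation have been proposed since. For smooth models the *local* stability of an interior ESS is robust, see Hofbauer and Sigmund (1990), Cressman (1997) and Hopkins (1999).

*Global* stability is more delicate. Hofbauer (2000) proved it for two large families descending from Brown and Nash. He closed by observing that, apart from these, it was known only for the replicator dynamics and some close variants. Further sufficient conditions are due to Hofbauer and Sandholm (2009), who also gave a dynamics that cycles in a stable game, to Fox and Shamma (2013), and to Mertikopoulos and Sandholm (2018). Necessary conditions have been found for models in which the payoffs or the learning rule have internal dynamics of their own, see Mabrok and Shamma (2016), Park, Shamma and Martins (2018), and Abdelraouf, Gupta and Shamma (2026).

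We stay in the original setting, with one population and one payoff matrix. We determine all dynamics with Hofbauer's property in the two classical families around the replicator equation. Among the monotone selection dynamics specified in section 3, the property *characterizes* the replicator dynamics up to velocity. Among adaptive dynamics, where we consider orbits staying away from the boundary, there are exactly two kinds. One is the known Hessian kind. The other contains further examples as soon as there are four strategies.

Section 2 fixes notation and section 3 treats selection dynamics. Section 4 shows that for nonlinear imitation based on payoff differences the failure is robust and needs only four strategies. Section 5 classifies the adaptive dynamics.

## 2 Evolutionarily stable strategies

Let $A$ be an $n\times n$ payoff matrix, $\Delta\subset\mathbb R^n$ the simplex of population profiles, and $\mathbb R^n_0=\{\xi:\sum_i\xi_i=0\}$. A point $\hat x\in\operatorname{int}\Delta$ is an ESS if and only if all payoffs $(A\hat x)_i$ are equal and

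$$\xi\cdot A\xi<0\qquad\text{for all }\xi\in\mathbb R^n_0,\ \xi\ne0. \tag{1}$$

A game satisfying (1) has exactly one Nash equilibrium, which is an ESS, and the same is true of its restriction to each face. An interior ESS attracts all interior solutions of the replicator dynamics

$$\dot x_i=x_i\big((Ax)_i-x\cdot Ax\big). \tag{2}$$

For these facts see Hofbauer and Sigmund (1998). Every affine map $\Delta\to\mathbb R^n$ has the form $x\mapsto Ax$, so we may specify games by affine payoff functions. A *cycle* will mean a nonconstant periodic solution in $\operatorname{int}\Delta$.

## 3 Selection dynamics

Suppose that the growth rate of a strategy is determined by its own payoff and by the distribution of payoffs in the population:

$$\dot x_i=x_i\,\gamma\big((Ax)_i,\mu\big),\qquad \mu=\sum_jx_j\,\delta_{(Ax)_j}. \tag{3}$$

The function $\gamma(u,\mu)$ is defined for $u\in\mathbb R$ and compactly supported probability measures $\mu$ on $\mathbb R$. We assume:

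**(S1)** For each compact interval $I$, $\gamma$ is continuous on $I\times\mathcal P(I)$. Here $\mathcal P(I)$ is the set of probability measures on $I$, with the weak topology.

**(S2)** $\gamma(\cdot,\mu)$ is locally Lipschitz and strictly increasing, and $\int\gamma(u,\mu)\,d\mu(u)=0$.

**(S3)** For fixed $u,p_1,\dots,p_m$, the function $x\mapsto\gamma(u,\sum_jx_j\delta_{p_j})$ is real analytic on the open simplex.

The integral condition says only that frequencies keep adding up to one. Standard examples are $\gamma=f(u)-\int f\,d\mu$, studied by Hofbauer and Weibull (1996), and pairwise imitation, $\gamma=\int\psi(u,v)\,d\mu(v)$ with antisymmetric $\psi$. More generally, let a revising player sample $k$ others and copy them at rates depending on the $k+1$ payoffs. Then $\gamma$ is a polynomial in the frequencies, so (S3) holds automatically.

**Theorem 3.1** *Under (S1)–(S3) the following are equivalent.*

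*(a) In every matrix game with an interior ESS, all interior solutions of (3) converge to it.*

*(b) In no matrix game with an interior ESS does (3) have a cycle.*

*(c) $\gamma(u,\mu)=c(\mu)\big(u-\int v\,d\mu(v)\big)$ with $c(\mu)>0$. That is, (3) is the replicator dynamics up to a change of velocity.*

The cycles will be rotating waves. Strategies are arranged in rings, and each repeats the history of its neighbour with a delay. A circulant game acts on each harmonic of such a wave separately. To satisfy (1), we need frequencies and payoffs to be negatively correlated in *every* harmonic that occurs. We first show that any nonlinearity lets us move correlation between harmonics.

### 3.1 Exchange between harmonics

For a $2\pi$-periodic function $h$, write $\langle h\rangle$ for its mean and $h_k=\langle he^{-ikt}\rangle$. Let $\mathcal T_K$ be the space of real trigonometric polynomials of degree at most $K$. Given $f:\mathbb R\to\mathbb R$, call $P\in\mathcal T_K$ *balanced* if $\langle f(P)\rangle=0$. In that case $Q(t)=\int_0^tf(P)$ is periodic, and we put

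$$c(P)=\big(\operatorname{Re}\,\overline{Q_k}P_k\big)_{k=1}^K\in\mathbb R^K .$$

**Lemma 3.2** *Let $f$ be locally Lipschitz, strictly increasing and not affine, and let it have a zero. For all large $K$, the nonnegative linear combinations of the vectors $c(P)$, with $P\in\mathcal T_K$ balanced, form the hyperplane $\sum_kk^2c_k=0$.*

*Proof.* By Parseval's identity, $2\sum k^2c_k(P)=\langle f(P)\dot P\rangle=0$. Replacing $P(t)$ by $P(-t)$ changes the sign of $c(P)$. So the combinations form a linear subspace of the hyperplane.

Suppose that $\sum_kk\ell_kc_k(P)=0$ for all balanced $P$. It suffices to show that $\ell_k=k\ell_1$. Put $\ell_0=0$ and $\ell_{-k}=-\ell_k$, and define $L$ on $\mathcal T_K$ by $Le^{ikt}=i\ell_ke^{ikt}$. Our hypothesis reads

$$\langle f(P)\,LP\rangle=0\qquad\text{for all balanced }P. \tag{4}$$

For each $a>0$ there is a unique $q$ such that $q+a\cos t$ is balanced. As $a\to\infty$ we have $q+a\to\infty$, since otherwise Fatou's lemma would make the mean of $f(q+a\cos t)$ negative along a subsequence. Likewise $q-a\to-\infty$. Fix $a$ such that $f$ is not affine on $[q-a,q+a]$.

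The function $w(t)=f'(q+a\cos t)$ is defined almost everywhere, bounded, nonnegative and not constant. Choose $j\ge1$ maximizing $|w_j|$. Then $0<|w_j|<w_0$. Let $K>j^2$.

Fix $s\in\{1,\dots,j\}$ and put $P(t)=q+a\cos st$ and $W(t)=w(st)$. The operator $L'=L-(\ell_s/s)\,d/dt$ also satisfies (4), and it annihilates $P$. Its multipliers are $i\lambda_k$, where $\lambda_k=\ell_k-k\ell_s/s$. By dominated convergence,

$$f(P+h)=f(P)+Wh+o(\|h\|_\infty)\quad\text{in }L^1 .$$

Hence, if $h\in\mathcal T_K$ and $\langle Wh\rangle=0$, there are constants $r(\eta)=o(\eta)$ such that $P+\eta h+r(\eta)$ is balanced. By (4), $\langle f(P+\eta h+r(\eta))\,L'h\rangle=0$ for $\eta\neq0$, and by continuity also for $\eta=0$. Differentiation at $\eta=0$ gives $\langle Wh\,L'h\rangle=0$.

Polarize this identity, extend it complex bilinearly, and insert $e^{-ikt}-W_k/W_0$ and $e^{-ilt}-W_l/W_0$. We obtain

$$(\lambda_k+\lambda_l)\,(W_0W_{k+l}-W_kW_l)=0\qquad(|k|,|l|\le K).$$

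Take $k=r+js\le K$ and $l=-r$ with $r\ge1$. The second factor is nonzero, because $|W_kW_l|\le|w_j|^2<w_0|w_j|=|W_0W_{js}|$. Therefore

$$\ell_{r+js}-\ell_r=j\,\ell_s .$$

The case $s=1$ gives $\ell_{r+j}=\ell_r+j\ell_1$. The case $r=1$ then gives $\ell_s=s\ell_1$ for $s\le j$. Together these imply $\ell_k=k\ell_1$ for all $k\le K$. $\square$

### 3.2 Rotating waves

**Proposition 3.3** *Assume (S1) and (S2). Suppose that for some $\mu_0$ the function $f=\gamma(\cdot,\mu_0)$ is not affine and*

$$\int fF\,d\mu_0>0,\qquad\text{where }F'=f. \tag{5}$$

*Then (3) has a cycle in some matrix game with an interior ESS.*

By (S2), the integral in (5) does not depend on the choice of $F$.

*Proof. Step 1: the shapes of the waves.* The measure $\mu_0$ is the distribution of a bounded even function of $t\in[-\pi,\pi]$. By (S1), both hypotheses persist when this function is replaced by a Fejér mean of high order. So we may assume that $\mu_0$ is the distribution of an even trigonometric polynomial $P^0$. By (S2), $P^0$ is balanced. The periodic function $Q^0=\int_0^tf(P^0)$ is odd.

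Take $K\ge\deg P^0$ large enough for Lemma 3.2, and let $d_k=\frac12\operatorname{Re}\,\overline{((Q^0)^2)_k}\,P^0_k$. Then

$$2\sum_{k=1}^Kk^2d_k=\langle Q^0f(P^0)\dot P^0\rangle=-\langle f(P^0)F(P^0)\rangle<0 .$$

By the lemma there are balanced $P^1,\dots,P^J\in\mathcal T_K$ and positive numbers $\beta_1,\dots,\beta_J,\theta$ with

$$d_k+\sum_{j=1}^J\beta_j\,c_k(P^j)=-\theta\qquad(k=1,\dots,K). \tag{6}$$

Write $P=(P^0,\dots,P^J)$ and $Q^j=\int_0^tf(P^j)$. Superscripts label rings and subscripts label Fourier coefficients. Let $I$ be a compact interval containing all values $P^j(t)\pm2$, and let $C$ be twice the maximum of $|\gamma|$ on $I\times\mathcal P(I)$.

*Step 2: a fixed point.* Let $\mathcal C$ be the set of pairs $(z,q)$ of the following kind. The functions $z^0,\dots,z^J$ are $2\pi$-periodic, $C$-Lipschitz and vanish at $0$. The vector $q\in[-1,1]^{J+1}$ has $q^0=0$. This set is convex, and compact in the uniform norm.

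Fix a small $\varepsilon>0$ and an integer $N>2K$, and put $\tau_l=2\pi l/N$ for $l\in\mathbb Z_N$. For $(z,q)\in\mathcal C$ define $y(t)\in\mathbb R^{J+1}$ and $Y_k(t)\in\mathbb C^{J+1}$ by

$$y^0=e^{\varepsilon z^0},\qquad y^j=\varepsilon\beta_je^{\varepsilon z^j}\ \ (j\ge1),\qquad Y_k(t)=\frac1N\sum_ly(t+\tau_l)e^{-ik\tau_l}.$$

With $*$ denoting the conjugate transpose, put

$$B_0=-\varepsilon^{-2}\,\mathrm{Id},\qquad B_k=\frac{(P_k^*y_k)\,\mathrm{Id}+P_ky_k^*-y_kP_k^*}{\max(|y_k|^2,\varepsilon^6)}\quad(0<|k|\le K).$$

Then $B_{-k}=\overline{B_k}$. For $k\neq0$, the Hermitian part of $B_k$ is a positive multiple of $\operatorname{Re}(P_k^*y_k)\,\mathrm{Id}$, and $B_ky_k=P_k$ whenever $|y_k|\ge\varepsilon^3$. Define real payoffs

$$p(t)=P(t)+q+\sum_{|k|\le K}B_k\big(Y_k(t)-y_ke^{ikt}\big)-\frac1N\big(y(t)-y_0\big). \tag{7}$$

Since $Y_k(t)$ is a Riemann sum for $y_ke^{ikt}$, we have $p=P+q+O(1/N)$ for fixed $\varepsilon$, uniformly on $\mathcal C$. So all $p^j(t)$ lie in $I$ when $N$ is large. Put

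$$Z(t)=\sum_{j,l}y^j(t+\tau_l),\qquad \mu(t)=\frac1{Z(t)}\sum_{j,l}y^j(t+\tau_l)\,\delta_{p^j(t+\tau_l)},$$

and let $g^j(t)=\gamma(p^j(t),\mu(t))$ and $\sigma^j=\langle g^j\rangle$. Note that $\mu(t+\tau_l)=\mu(t)$.

Now replace each $z^j$ by $\int_0^t(g^j-\sigma^j)$. For $j\ge1$, replace $q^j$ by the point of $[-1,1]$ nearest to $q^j-\sigma^j$. This is a continuous map of $\mathcal C$ into itself. By Schauder's theorem it has a fixed point.

*Step 3: properties of the fixed point.* Define a time-independent measure $\bar\mu$ by

$$\int\chi\,d\bar\mu=\sum_j\langle y^j\chi(P^j+q^j)\rangle\Big/\sum_j\langle y^j\rangle .$$

The integrals of $1$-Lipschitz functions against $\mu(t)$ and $\bar\mu$ differ by $O(1/N)$, again by Riemann sums. Since $\gamma$ is uniformly continuous on $I\times\mathcal P(I)$, we can choose $N=N(\varepsilon)$ so large that, throughout $\mathcal C$,

$$|g^j(t)-\gamma(P^j(t)+q^j,\bar\mu)|\le\varepsilon^2 . \tag{8}$$

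Let $\varepsilon\to0$. Then $\bar\mu\to\mu_0$, so $g^j=f(P^j+q^j)+o(1)$ uniformly. For $j\ge1$ and $q^j=\pm1$, the mean $\sigma^j$ therefore has the sign of $q^j$, which is impossible at a fixed point. Hence $|q^j|<1$ and $\sigma^j=0$, and consequently $q^j\to0$.

The remaining ring is closed by conservation of mass. Indeed (S2) gives $\dot Z=-\varepsilon\sigma^0\sum_ly^0(t+\tau_l)$. Since $Z$ is periodic, $\sigma^0=0$ and $Z$ is constant. Thus

$$\dot y^j=\varepsilon\,y^j\,\gamma(p^j(t),\mu(t))\qquad(j=0,\dots,J), \tag{9}$$

and $z^j\to Q^j$ uniformly.

By (8), $z^0$ differs from an odd function by $O(\varepsilon^2)$ on $[-\pi,\pi]$. As $P^0$ is even, this gives $\operatorname{Re}\,\overline{P^0_k}z^0_k=O(\varepsilon^2)$. Expanding the exponentials and using (6), we find

$$\operatorname{Re}(P_k^*y_k)=\varepsilon^2\Big(d_k+\sum_j\beta_jc_k(P^j)\Big)+o(\varepsilon^2)=-\theta\varepsilon^2+o(\varepsilon^2)$$

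for $1\le k\le K$. For small $\varepsilon$, therefore, $|y_k|\ge\varepsilon^3$ and $B_ky_k=P_k$ for $0<|k|\le K$, and every $B_k$ has negative definite Hermitian part.

*Step 4: the game.* Take $n=(J+1)N$ strategies, and write vectors in $\mathbb R^n$ as $X=(X(l))_{l\in\mathbb Z_N}$ with $X(l)\in\mathbb R^{J+1}$. Define a real matrix $B$ by

$$(BX)(l)=\sum_{|k|\le K}B_k\,\frac1N\sum_{m}X(l+m)e^{-ik\tau_m}-\frac1NX(l).$$

The spaces $\{X(l)=e^{ik\tau_l}v\}$, $k\in\mathbb Z_N$, are mutually orthogonal. On them $B$ acts as $B_k-\mathrm{Id}/N$ if $|k|\le K$, and as $-\mathrm{Id}/N$ for the other residues. So $X\cdot BX<0$ for all $X\ne0$.

Let $\kappa$ be the average of the components of $P_0+q$. Let $\hat X$ have the constant blocks

$$\hat X(l)=y_0+\frac{P_0+q-\kappa\mathbf 1}{\varepsilon^{-2}+1/N}.$$

The components of $y_0$ are at least of order $\varepsilon$, and the correction is $O(\varepsilon^2)$. Hence $\hat X>0$. Its components add up to $Z$.

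Put $X_t(l)=y(t+\tau_l)$. Using $B_ky_k=P_k$, we can rewrite (7) as

$$p(t+\tau_l)=\big(B(X_t-\hat X)\big)(l)+\kappa\mathbf 1 .$$

Set $\hat x=\hat X/Z$ and $Ax=ZB(x-\hat x)+\kappa\mathbf 1$. Then $\hat x$ is an interior ESS. By (9), $x(t)=X_{t/\varepsilon}/Z$ is a periodic solution of (3). It is not constant, because $y_1\ne0$. $\square$

Turning an approximate balance of harmonics into an exact oscillation by a fixed point argument is a familiar device in control theory, see Mees and Bergen (1975). Here the game itself is one of the unknowns.

### 3.3 Proof of Theorem 3.1

Under (c), the factor $c(\mu)$ is a continuous positive function on $\Delta$ in every game. So (a) follows from the result for (2). Clearly (a) implies (b).

Assume (b). Fix $p_1<\dots<p_m$ with $m\ge2$, and let $\mu=\sum x_j\delta_{p_j}$ with all $x_j>0$. As $x_1\to1$, the function $f=\gamma(\cdot,\mu)$ converges locally uniformly to $\gamma(\cdot,\delta_{p_1})$, which is positive to the right of $p_1$. Normalize $F(p_1)=0$. For $x_1$ near $1$ we then have $f(p_j)F(p_j)>0$ for all $j\ge2$, so (5) holds.

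By Proposition 3.3, $f$ must be affine for all such $x$:

$$\gamma(u,\mu)-\gamma(0,\mu)=u\,\big(\gamma(1,\mu)-\gamma(0,\mu)\big).$$

By (S3) this identity extends to all interior $x$, and by (S1) to all $\mu$. Now (S2) gives (c). $\square$

The dynamics in (c) are aggregate monotonic in the sense of Samuelson and Zhang (1992). Schlag (1998) was led to proportional imitation, and thereby to (2), by a requirement on individual payoffs. Theorem 3.1 derives the same orbits from the requirement that interior ESS attract.

## 4 Imitation with four strategies

The games of section 3 may be large, and we have not shown that their cycles are stable. More can be said about the imitation dynamics

$$\dot x_i=x_i\sum_jx_j\,\varphi\big((Ax)_i-(Ax)_j\big), \tag{10}$$

which includes the much used rule $\varphi=\tanh$.

**Theorem 4.1** *Let $\varphi$ be odd, $C^1$ and strictly increasing, with $\varphi'(0)>0$. If $\varphi$ is not linear, there is a nonempty open set of $4\times4$ games with an interior ESS in which a nonempty open set of interior orbits of (10) converges to the boundary of $\Delta$.*

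*Proof.* Normalize $\varphi'(0)=1$ and choose $v>0$ with $\varphi(v)\ne v$. Indices are taken modulo 4. Let $\omega=(R^2,1,R,R)$ with $R$ large, and put $w_i=(-1)^i\omega_i$. Let $\hat x_i$ be proportional to $1/\omega_i$, and let $a=\pm v/R^3$. Consider

$$(Ax)_i=a\,\omega_i(\omega_{i-1}x_{i-1}-\omega_{i+1}x_{i+1})-\Lambda(w\cdot x)w_i-(x_i-\hat x_i)/\Lambda .$$

The first term is antisymmetric, so $\hat x$ is an interior ESS for all $\Lambda>0$.

For large $\Lambda$ the edge $\{i,i+1\}$ contains a mixed rest point $E_i$, which attracts within the edge. Put $h_i=\omega_i\omega_{i+1}/(\omega_i+\omega_{i+1})$. Equating the two payoffs at $E_i$ shows that, as $\Lambda\to\infty$, both $\omega_ix_i$ and $\omega_{i+1}x_{i+1}$ tend to $h_i$, and $\Lambda\,w\cdot x\to-(-1)^iah_i$. So the payoffs of strategies $i,\dots,i+3$ at $E_i$ tend to

$$0,\qquad0,\qquad2a\,\omega_{i+2}h_i,\qquad-2a\,\omega_{i+3}h_i .$$

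Let $\alpha_i=2|a|\omega_{i+2}h_i$ and $\beta_i=2|a|\omega_{i+3}h_i$. Then $\prod\alpha_i=\prod\beta_i$ and $\alpha_3=v$, while the other seven numbers are $O(1/R)$. Hence

$$\prod_i\varphi(\alpha_i)\Big/\prod_i\varphi(\beta_i)\to\varphi(v)/v\ne1\qquad(R\to\infty).$$

At each $E_i$ one missing strategy invades and the other declines. Choose $R$, the sign of $a$, and then $\Lambda$, so that the product of the four invasion rates is less than the product of the four rates of decline.

Let $\Pi=\prod x_i^{\theta_i}$ with $\theta_i>0$. Then $\dot\Pi=\Pi\Psi$, where $\Psi$ is continuous on $\Delta$. The conditions $\Psi(E_i)<0$ bound the four ratios $\theta_{i+3}/\theta_{i+2}$ from the same side. By the product inequality they can be satisfied simultaneously.

The slab $S=\{x\in\Delta:|w\cdot x|\le\frac12\}$ misses the edges $\{1,3\}$ and $\{2,4\}$. For large $\Lambda$ it is forward invariant, since

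$$w\cdot\dot x=\sum_{i<j}x_ix_j(w_i-w_j)\,\varphi\big((Ax)_i-(Ax)_j\big)$$

has the sign opposite to $w\cdot x$ when $|w\cdot x|=\frac12$.

We claim that every orbit in $S\cap\operatorname{bd}\Delta$ converges to some $E_i$. This is clear on the edges. Each two-dimensional face contains two of the $E_i$, a sink and a saddle of the face. The sink is the unique Nash equilibrium of the face. So the face has no interior rest point, and hence no periodic orbit. By the Poincaré–Bendixson theorem, the limit set of an orbit in $S$ and inside the face contains the sink or the saddle.

The stable manifold of the saddle is its open edge. By the Butler–McGehee lemma (Freedman and Waltman 1984), a limit set properly containing a hyperbolic rest point contains another point of its stable manifold. But the backward orbit of such a point leaves $S$. So the orbit converges to the sink, and the claim follows.

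Each point of $S\cap\operatorname{bd}\Delta$ thus has a time $T\ge1$ with $\int_0^T\Psi\,dt<-1$. By compactness the same holds, with bounded $T$, at all points of $S$ where $\Pi$ is small. Iterating, we get $\Pi(x(t))\to0$ from all these points. All the conditions used persist under small changes of $A$. $\square$

The last step is the method of average Lyapunov functions, see Hofbauer and Sigmund (1998).

## 5 Adaptive dynamics

The second classical generalization of (2) keeps the response to payoffs linear, but lets it depend arbitrarily on the state. Fix $n\ge3$ and a $C^\infty$ Riemannian metric $g$ on $\operatorname{int}\Delta$. The *adaptive* or *Riemannian* dynamics of Hofbauer and Sigmund (1990) and Mertikopoulos and Sandholm (2018) is

$$g_x(\dot x,\xi)=\xi\cdot Ax\qquad\text{for all }\xi\in\mathbb R^n_0. \tag{11}$$

Multiplying $g$ by a positive function changes only the velocity. We call $g$ *Hessian* if $g=h''$ for some function $h$. The choice $h=\sum x_i\log x_i$ gives (2). We call $g$ *Killing* if $g_{x+t\xi}(\xi,\xi)$ does not depend on $t$, that is, if $g$ is a Killing tensor of flat space. Examples are

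$$g_x(\xi,\xi)=|\xi|^2+\sum_{i<j}c_{ij}(x_i\xi_j-x_j\xi_i)^2,\qquad c_{ij}\ge0 .$$

**Theorem 5.1** *For each $n\ge3$ and each smooth metric $g$ the following are equivalent.*

*(a) In every $n\times n$ game with an interior ESS, every forward orbit of (11) contained in a compact subset of $\operatorname{int}\Delta$ converges to the ESS.*

*(b) In no $n\times n$ game with an interior ESS does (11) have a cycle.*

*(c) For some smooth function $\lambda>0$, the metric $\lambda g$ is Hessian on all of $\operatorname{int}\Delta$ or Killing on all of $\operatorname{int}\Delta$.*

*For $n=3$, (c) is equivalent to its Hessian alternative. For $n\ge4$ it is not.*

To prove that (c) implies (a), we may take $\lambda=1$. If $g=h''$, the known Lyapunov function $V=h(\hat x)-h(x)-h'(x)(\hat x-x)$ satisfies $\dot V=(x-\hat x)\cdot A(x-\hat x)$. For any metric, differentiating (11) gives

$$\frac d{dt}\,g_x(\dot x,\dot x)=2\,\dot x\cdot A\dot x-(\partial_{\dot x}g)(\dot x,\dot x), \tag{12}$$

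and the last term vanishes if $g$ is Killing. In both cases we have a function that decreases strictly away from $\hat x$. This gives (a), and (a) implies (b). The next three subsections derive (c) from (b).

### 5.1 Hopf bifurcations

Fix $z\in\operatorname{int}\Delta$ and use $g_z$ as inner product on $\mathbb R^n_0$. Write

$$T(a,b;c)=\partial_cg(a,b),\qquad S(a,b;c,d)=\partial_c\partial_dg(a,b),$$

and extend all tensors complex multilinearly. Let $e_1,e_2,w_1,\dots,w_{n-3}$ be an orthonormal basis and $u=(e_1-ie_2)/\sqrt2$. Thus $g_z(u,u)=0$ and $g_z(u,\bar u)=1$. At $z$ put

$$\alpha=T(u,\bar u;u),\quad\beta=T(\bar u,\bar u;u),\quad s_r=T(u,w_r;u),\quad t_r=T(u,u;w_r),$$

$$\rho=\operatorname{Im}\big(\tfrac12S(\bar u,\bar u;u,u)-\alpha\beta\big).$$

**Lemma 5.2** *If (b) holds, then $\rho=0$ and $\operatorname{Im}(s_r\bar t_r)=0$ for every $z$ and every such basis.*

*Proof.* Choose $b_r>0$ and define a real operator $M_\delta$ by $M_\delta u=(i-\delta)u$ and $M_\delta w_r=-b_rw_r$. Take a game with $Az=0$ and $\xi\cdot A\eta=g_z(\xi,M_\delta\eta)$ on $\mathbb R^n_0$. Then $z$ is an ESS for $\delta>0$, and $M_\delta$ is the linearization of (11) at $z$.

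The simple eigenvalues $-\delta\pm i$ cross the imaginary axis transversally, and all others are negative. Hopf's theorem (see Crandall and Rabinowitz 1977) gives a smooth family of periodic solutions $z+y(\omega t)$, indexed by a small amplitude $\varepsilon$. Here $y(\phi)$ is $2\pi$-periodic, the first Fourier coefficient of $g_z(y,\bar u)$ equals $\varepsilon$, and $\delta$ and $\omega-1$ are $O(\varepsilon^2)$. The equation is

$$\omega\,g_{z+y}(y',\xi)=g_z(M_\delta y,\xi). \tag{13}$$

Solving to second order, we get

$$y=\varepsilon(ue^{i\phi}+\bar ue^{-i\phi})+\varepsilon^2(v_0+ve^{2i\phi}+\bar ve^{-2i\phi})+O(\varepsilon^3),$$

where $v_0$ is real and $g_z((2i-M_0)v,\xi)=-iT(u,\xi;u)$. Thus

$$v=-\alpha u-\tfrac13T(u,u;u)\,\bar u-\sum_r\frac{is_r}{b_r+2i}\,w_r .$$

Put $\xi=\bar u$ in (13) and take the first Fourier coefficient. This gives $\omega(i+\varepsilon^2R+O(\varepsilon^3))=i-\delta$, with

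$$R=iT(u,\bar u;v_0)+iS(u,\bar u;u,\bar u)-\tfrac i2S(\bar u,\bar u;u,u)+2iT(v,\bar u;\bar u)-iT(\bar u,\bar u;v).$$

The first two terms are purely imaginary. Inserting $v$ into the last two, we obtain

$$\delta=-\varepsilon^2\Big(\rho+\sum_r\operatorname{Re}\frac{s_r(2\bar s_r-\bar t_r)}{b_r+2i}\Big)+O(\varepsilon^3). \tag{14}$$

By (b), the bracket is nonnegative for all choices of $b_r>0$. Letting all $b_r\to\infty$ gives $\rho\ge0$. Replacing $e_2$ by $-e_2$ conjugates $u$ and reverses the sign of $\rho$. So $\rho=0$.

Now let one $b_r$ tend to $0$ and the others to $\infty$. This gives $\operatorname{Im}(s_r\bar t_r)\le0$, and conjugation again gives equality. $\square$

The idea of choosing the payoff matrix so as to force a Hopf bifurcation at a prescribed state goes back to Akin (1982), in population genetics.

### 5.2 The alternative at a point

At each point put $D(a,b,c)=T(b,c;a)-T(a,c;b)$. Consider the two conditions

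$$D(a,b,c)=\theta(a)g(b,c)-\theta(b)g(a,c)\quad\text{for some linear form }\theta, \tag{H}$$

$$T(a,a;a)=\psi(a)\,g(a,a)\quad\text{for some linear form }\psi. \tag{K}$$

In (H), necessarily $\theta(b)=-\frac1{n-2}\sum_rD(e_r,b,e_r)$, the sum running over an orthonormal basis. We use this formula to define $\theta$ in all cases, and write $W_g$ for the difference of the two sides of (H). Then $W_{\lambda g}=\lambda W_g$. In dimension two (H) always holds, since $D$ has only two independent components.

**Lemma 5.3** *If (b) holds, then at every point (H) or (K) holds.*

*Proof.* We may assume $n\ge4$. Call a complex vector $u$ isotropic if $g(u,u)=0$. Let $u$ be isotropic and $w\perp u$ real, and put $s=T(u,w;u)$ and $t=T(u,u;w)$. By Lemma 5.2 and homogeneity,

$$(2s+t)\,\overline{(s-t)}\quad\text{is real.} \tag{15}$$

In orthonormal coordinates on any three-dimensional subspace, put

$$u(\zeta)=\big(1-\zeta^2,\ i(1+\zeta^2),\ 2\zeta\big),\qquad w=u'(\zeta)-\frac{2\bar\zeta}{1+|\zeta|^2}\,u(\zeta).$$

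Then $u$ is isotropic, and $w$ is real and orthogonal to $u$. In terms of the polynomials $C(\zeta)=T(u,u;u)$ and $H(\zeta)=D(u,u',u)$, we have

$$2s+t=C'-\frac{6\bar\zeta}{1+|\zeta|^2}\,C,\qquad s-t=H .$$

Let a tilde denote conjugation of the coefficients of a polynomial. Then (15) says that

$$\big[(1+\zeta\nu)C'(\zeta)-6\nu C(\zeta)\big]\tilde H(\nu)=\big[(1+\zeta\nu)\tilde C'(\nu)-6\zeta\tilde C(\nu)\big]H(\zeta)$$

for $\nu=\bar\zeta$. Being a polynomial identity, this holds for all $\nu$.

Take $\nu=-1/\zeta$. Then $\tilde u(\nu)=-\zeta^{-2}u(\zeta)$ and $\tilde u'(\nu)=-u'(\zeta)+2u(\zeta)/\zeta$. Since $T$ is real, it follows that $\tilde C(\nu)=-\zeta^{-6}C(\zeta)$ and $\tilde H(\nu)=-\zeta^{-4}H(\zeta)$. The identity becomes $-6\zeta^{-5}CH=6\zeta^{-5}CH$, so $CH\equiv0$. Setting $\zeta=0$ and varying the coordinates, we conclude that

$$T(u,u;u)\,D(u,w,u)=0\qquad\text{for all isotropic }u\text{ and real }w\perp u .$$

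The isotropic cone is irreducible. If the cubic $T(u,u;u)$ vanishes on it, this cubic is divisible by $g(u,u)$, which is (K).

Otherwise the cubic is nonzero on a dense subset of the cone, and so $D(u,w,u)=0$ throughout. For each real $w\neq0$, the quadratic form $e\mapsto D(e,w,e)$ on $w^\perp$ is then a multiple of $g$. Taking its trace shows that the factor is $-\theta(w)$. Hence $W_g(e,w,e)=0$ for $w\perp e$. It also vanishes for $w=e$, and therefore for all $e$ and $w$.

As $W_g$ is antisymmetric in its first two arguments, it is alternating. But its cyclic sum is zero by definition. So $W_g=0$, which is (H). $\square$

### 5.3 Integration

Assume (b). Restrict $g$ to an affine plane $\Pi$, and let $\theta_\Pi$ be the form in (H) for this restriction. Let $z\in\Pi$, and choose $u$ as in section 5.1 with $e_1,e_2$ tangent to $\Pi$. Putting $(a,b,c)=(u,\bar u,\bar u)$ in (H) gives $\theta_\Pi(\bar u)=\bar\alpha-\beta$ at $z$. Differentiating the same equation in the direction $u$ gives

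$$\partial_u\theta_\Pi(\bar u)=2\alpha\beta-S(\bar u,\bar u;u,u)+S(u,\bar u;u,\bar u)-|\alpha|^2-|\beta|^2 .$$

Hence $d\theta_\Pi(u,\bar u)=-4i\rho=0$. So $\theta_\Pi$ is closed for every plane.

*The Hessian case.* Suppose that (H) holds everywhere, as it does for $n=3$. Then $\theta$ restricts to $\theta_\Pi$ on each plane, so it is closed. Write $\theta=-d\log\lambda$. By (H), the derivative of $\lambda g$ is totally symmetric. Since $\operatorname{int}\Delta$ is convex, $\lambda g$ is Hessian.

*The Killing case, locally.* Suppose that (K) holds on a ball. Polarizing (K) gives $2\psi(u)=2\alpha+\bar\beta$. We also have $\theta_\Pi(u)=\alpha-\bar\beta$ and $\partial_u\log\det(g|_\Pi)=2\alpha$. So on each plane

$$2\psi+\theta_\Pi=\tfrac32\,d\log\det(g|_\Pi).$$

Hence $\psi$ is closed. If $\psi=-d\log\lambda$, then $k=\lambda g$ is Killing on the ball. Conversely, any Killing multiple $\lambda g$ must satisfy $d\log\lambda=-\psi$, so $k$ is unique up to a constant factor.

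Moreover, $k_x$ is a polynomial in $x$. To see this, differentiate the identity $k_x(x-y,x-y)=k_y(x-y,x-y)$ twice in $y$.

*The two cases cannot be mixed.* Suppose that $W_g\ne0$ at some point $z_0$. By Lemma 5.3, (K) holds near $z_0$. Let $k$ be the resulting polynomial Killing tensor, extended to all of $\Delta$. Define the smooth function $\lambda=\operatorname{tr}_gk/(n-1)$. Let $O$ be the open set of points near which $k=\lambda g$ and $\lambda>0$.

If $O\ne\operatorname{int}\Delta$, some segment from $z_0$ has a first point $z\in\operatorname{int}\Delta$ outside $O$. Before $z$, the form $d\log\lambda=-\psi$ is bounded along the segment, by (K). So $\lambda(z)>0$ and $k_z$ is positive definite.

The tensor $W_k$ is rational in $x$, regular at $z$, and nonzero at $z_0$. It therefore does not vanish to infinite order at $z$. Since $W_k=\lambda W_g$ on $O$, neither does $W_g$. Some derivative of $W_g$ is thus nonzero throughout a ball $U$ around $z$, and so $\{W_g\neq0\}$ is dense in $U$. By Lemma 5.3 and continuity, (K) holds on $U$.

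Hence $g$ is conformal on $U$ to a polynomial Killing tensor. On a ball in $U\cap O$ this tensor is a positive constant multiple of $k$, and so it is that multiple everywhere. Then $z\in O$, a contradiction. This proves (c).

It remains to separate the two classes for $n\ge4$. In the coordinates $x_1,\dots,x_{n-1}$ consider the Killing metric

$$g_x(\xi,\xi)=\sum_{i<n}\xi_i^2+(x_1\xi_2-x_2\xi_1)^2 .$$

Condition (H) on the coordinate vectors $(\partial_i,\partial_3,\partial_3)$ would give $\theta(\partial_i)=0$ for $i=1,2$. This contradicts $D(\partial_2,\partial_1,\partial_1)=3x_2\ne0$. So $W_g\neq0$, and no multiple of $g$ is Hessian. The proof of Theorem 5.1 is complete. $\square$

### 5.4 Two complements

The necessary condition extends to dynamics that are nonlinear in the payoffs.

**Corollary 5.4** *Let $n\geq3$, and let $V:\operatorname{int}\Delta\times\mathbb R^n\to\mathbb R^n_0$ be smooth with $V(x,0)=0$. Suppose that its linear part in $p$ comes from a metric, $g_x(D_pV(x,0)p,\xi)=\xi\cdot p$. If $g$ violates (c), then $\dot x=V(x,Ax)$ has a cycle in some $n\times n$ game with an interior ESS.*

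*Proof.* We used (b) only to show that the bracket in (14) is never negative. So it is negative for some $z$, basis and $b_r$. For the corresponding games, the fields $V(x,\eta Ax)/\eta$ have the linearization $M_\delta$ at $z$. As $\eta\to0$ they converge to (11), locally with all derivatives. The coefficient of $\varepsilon^2$ in $\delta$ depends continuously on the 3-jet of the field. For small $\eta>0$ the cycles therefore still occur at $\delta>0$. $\square$

Orbits of a Killing metric may reach the boundary. Suppose the metric is positive definite on the closed simplex. Then orbits are continued, as for the projection dynamics, by requiring $x(t)\in\Delta$ to be Lipschitz and

$$g_x(\dot x,y-x)\ge(y-x)\cdot Ax\qquad\text{for all }y\in\Delta\text{ and almost all }t. \tag{16}$$

**Theorem 5.5** *Let $g$ be Killing and positive definite on $\Delta$, and let the game satisfy (1). Then (16) has a unique solution from each point of $\Delta$. It converges exponentially to the ESS, whether or not the ESS is interior.*

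*Proof.* For two solutions $x$ and $y$, adding their inequalities gives $\frac d{dt}g_x(x-y,x-y)\le C|x-y|^2$. Uniqueness follows from Gronwall's lemma.

For existence let $\pi$ be the Euclidean projection onto $\Delta$. Solve (11) with the payoffs $Ax-(x-\pi(x))/\eta$, in a compact neighbourhood of $\Delta$ in its affine hull on which $g$ is positive definite. The map $x-\pi(x)$ is Lipschitz and monotone. So the computation (12) gives $\frac d{dt}g_x(\dot x,\dot x)\le2\dot x\cdot A\dot x$ almost everywhere.

By (1) it follows that $|\dot x|\le Ce^{-ct}$, with $C,c>0$ independent of $\eta$. The equation then shows that $|x-\pi(x)|=O(\eta)$, so for small $\eta$ the solution stays in the neighbourhood. It satisfies the inequality in (16), because $(y-x)\cdot(x-\pi(x))\le0$ for $y\in\Delta$.

As $\eta\to0$, a subsequence converges uniformly, with weak* convergence of derivatives. The limit solves (16) and satisfies $|\dot x|\le Ce^{-ct}$. It converges exponentially to a point which, by (16), is a Nash equilibrium. $\square$

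Identity (12) makes the Killing dynamics $\delta$-passive in the sense of Fox and Shamma (2013). Their stability thus has the same source as that of the Brown–von Neumann–Nash dynamics. We have not found this family in the literature on games.

## 6 Conclusion

We have examined Hofbauer's global stability property in two infinite dimensional families of single population dynamics. Among the selection dynamics satisfying (S1)–(S3), it holds in all matrix games only for the replicator dynamics and its changes of velocity. Among smooth adaptive dynamics, the absence of cycles for a single $n\ge3$ already forces a Lyapunov function of one of two kinds. One is a distance from the ESS, and the other is the speed of the population.

We have not classified the nonlinear dynamics which, like those of Brown and Nash, introduce unused strategies. Nor do we know whether (S3) can be dropped from Theorem 3.1, or whether its cycles can always be made attracting.
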